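# EQUAL PREDICTIONS FORCE EQUAL EXPLANATIONS IN SELF-EXPLAINABLE EDGE MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A self-explainable link predictor writes the odds of an edge as a sum of channels and reports their shares as the explanation. The data constrain only the sum, so another model might predict the same graph and explain it differently. We determine when this can happen for all models whose channel logits are semialgebraic functions of node embeddings. Call the channels separated if no two logits differ locally by a sum of node terms. For separated channels and almost every embedding, a rival of any semialgebraic architecture, with $M$ parameters and the same number $K$ of channels, can keep the prediction and change the explanation on at most $(2K-1)M$ pairs. Without separation, one parameter per node can re-explain half of all pairs. Uniqueness is also stable: on most pairs, the disagreement between two explanations is at most a constant times the disagreement between the predictions for that same pair. The proof rests on a Lindemann–Weierstrass theorem for matrices. For the Archetypal Compositional Edge model with $K\ge4$, we deduce that $13K^2$ nodes generically identify the archetypes, and that one sparse graph recovers memberships and explanations at the optimal rate. No pure nodes are required.

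## 1 INTRODUCTION

Links in a network form for many reasons, and an adjacency matrix records none of them. Self-explainable graph models try to recover these reasons by assembling each prediction from interpretable parts. The parts are then faithful to the fitted model. To say something about the network, they must also be shared by other models that fit it equally well. Equally accurate models often tell different stories, which Breiman (2001) called the Rashomon effect.

The Archetypal Compositional Edge model (ACE) of Anonymous (2026) makes this question concrete. Its $k$th channel multiplies the endpoints' memberships in archetype $k$ and discounts the product by their distance in the other archetypes. Its authors observe that rotations of the latent space change the likelihood, and conclude that only the archetype labels remain ambiguous. Their simulations support this conclusion, but excluding rotations does not prove it. Individual nodes might move in other ways, and a different architecture might divide the same odds differently.

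We start from another of their observations: a distance common to all channels cancels from the explanation, whereas complement distances do not. The ratio of two ACE channels therefore does not factor into one term per endpoint. We show that this property is exactly what makes an explanation unique across architectures.

We make four contributions. **(i)** We prove a dichotomy for all semialgebraic decoders. Either a rival must spend parameters in proportion to the number of pairs it re-explains, or one parameter per node re-explains half of the pairs. **(ii)** We bound explanation error by prediction error, pair by pair, for models trained in any way. **(iii)** We prove generic identifiability of ACE for $K\ge4$, with an explicit number of nodes. **(iv)** We determine the rate at which its memberships and explanations can be learned from one graph.

## 2 RELATED WORK

Mixed-membership block models have low-rank probability matrices, whose factors are ambiguous up to linear maps. Their identifiability theory therefore restricts the memberships, through pure nodes (Mao et al., 2021; Jin et al., 2024; Park & Arroyo, 2026), sufficient scatter (Huang & Fu, 2019), or a Dirichlet law (Anandkumar et al., 2014). Ke & Wang (2022) give optimal rates in the degree-corrected model. For latent distance models, positions are recovered up to isometry (Shalizi & Asta, 2017), and Papamichalis & Ruane (2026) prove generic local identifiability in anisotropic geometries. Abraham et al. (2013) separate a union of small-world graphs when the underlying metrics have near-uniform density and little local correlation. Each of these results compares parameters within one model family. Independence of exponentials is also used to identify neural networks, recently by Konda (2026), who uses an elementary case of the theorem of Ax (1971). There, two networks are evaluated on common inputs. Here each model chooses its own embeddings, and the models share only a finite matrix. Our proofs use the full theorem of Ax. Combining it with cell decomposition follows Kirby & Zilber (2006), and our deficiency count is modelled on the predimension of Zilber (2002). We also use the homogeneous-pair theorem of Chernikov & Starchenko (2018), the zero-pattern argument of Rónyai et al. (2001), the dimension count of Sontag (2002), and a compactness argument familiar from mixture models (Chen, 1995). We know of no earlier theorem that identifies edge explanations across architectures.

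## 3 PROPOSED FRAMEWORK

**Preliminaries.** Let $[N]=\{1,\dots,N\}$ be the nodes and $\mathcal P=\{(i,j):i<j\}$ the pairs. A map is *semialgebraic* if its graph is a finite Boolean combination of polynomial inequalities. Inner products, Euclidean norms, maxima, ReLU networks and their compositions are examples. A *decoder* is a semialgebraic map $g:\mathbb R^q\times\mathbb R^q\to\mathbb R^K$ with $K\ge2$. Embeddings $X=(x_1,\dots,x_N)$, produced by any encoder, give

$$\lambda_{ij,k}=e^{g_k(x_i,x_j)},\qquad \Lambda_{ij}=\sum_k\lambda_{ij,k},\qquad p_{ij}=\frac{\Lambda_{ij}}{1+\Lambda_{ij}},\qquad \omega_{ij,k}=\frac{\lambda_{ij,k}}{\Lambda_{ij}}. \tag{1}$$

The prediction is $p_{ij}$ and the explanation is $\omega_{ij}$. Primes mark a second model. A permutation $\sigma$ acts by $(\sigma u)_k=u_{\sigma(k)}$, and on a configuration by acting on every node. Since labels are arbitrary, we use

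$$\operatorname{dist}(\omega,\omega')=\min_\sigma\|\omega-\sigma\omega'\|_1 .$$

In ACE, node $i$ has a composition $z_i$ and an activity $\gamma_i$. These correspond bijectively to $u_i=\log z_i+\gamma_i\mathbf 1\in\mathbb R^K$. Let $\Pi_k$ be the orthogonal projection onto $\{\mathbf 1,e_k\}^\perp$. The ACE decoder is

$$g_k(u,v)=u_k+v_k-\|\Pi_k(u-v)\|, \tag{2}$$

where the last term is the complement distance $D_k$. Unmarked norms are Euclidean.

**Separated channels.** A function of $(x,y)$ is *additive* on $A\times B$ if it equals $a(x)+b(y)$ there. Equivalently, its *contrast*

$$\square h=h(x,y)-h(x,\tilde y)-h(\tilde x,y)+h(\tilde x,\tilde y)$$

vanishes for all $x,\tilde x\in A$ and $y,\tilde y\in B$. A decoder is *separated* if no difference $g_k-g_\ell$ with $k\ne\ell$ is additive on a product of nonempty open sets. ACE is separated exactly when $K\ge4$ (Lemma D.1).

**Uniqueness across architectures.** A *rival* with $K'$ channels and $M$ parameters assigns to each pair $K'$ logits that are semialgebraic functions of $(X,\vartheta)$, where $\vartheta\in\mathbb R^M$. It may use a different function for every pair, and it may read the true embeddings at no cost. Any decoder with its own $q'$-dimensional embeddings and $w$ weights entering semialgebraically is a rival with $M=Nq'+w$.

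The rival *refines* the explanation of a pair if its channels can be merged into $K$ groups with shares $\omega_{ij,1},\dots,\omega_{ij,K}$. For $K'=K$ this means equality up to labels, and for $K'<K$ it is impossible. A pair in $\mathcal P$ is *discordant* if $p'_{ij}=p_{ij}$ but the rival does not refine the explanation.

**Theorem 3.1 (Dichotomy for edge explanations).** *Let $g$ be a decoder and $N\ge2$.*

*(a) If $g$ is separated, then for every rival, Lebesgue-almost every $X$, and all $\vartheta\in\mathbb R^M$, the number of discordant pairs is at most*

$$(K+K'-1)\,M. \tag{3}$$

*(b) If $g$ is not separated, there is a rival with $K$ channels and $N$ parameters that attains $\lfloor N^2/4\rfloor$ discordant pairs for every $X$ in a nonempty open set.*

Suppose a rival of fixed architecture reproduces all predictions of a generic separated model. By (3), it reproduces or subdivides the explanations on all but an $O(1/N)$ fraction of pairs. For large $N$ it also needs at least $K$ channels. The bound does not involve the rival's depth or algebraic degree. It is sharp up to the factor $K+K'-1$, because one parameter can store $\log(\Lambda_{ij}/K')$ and give that pair a uniform explanation. The proof is in Appendix B.

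**Stability of explanations.** Fitted models never agree exactly, and their embeddings need not be generic. For $\tau>0$, call $(i,\tilde\imath,j,\tilde\jmath)\in[N]^4$ *$\tau$-degenerate* if $\min_k\omega_{ij,k}<\tau$, or if the contrast of some $\log(\omega_k/\omega_\ell)$, $k\neq\ell$, on these rows and columns is smaller than $\tau$ in absolute value. Here (1) is used for all ordered pairs. Let $\Delta(\tau)$ be the fraction of $\tau$-degenerate quadruples. It can be computed from the first model's explanations alone.

**Theorem 3.2 (Prediction error controls explanation error).** *Let $g,g'$ be decoders with $K$ channels and possibly different embedding dimensions. There is $c>0$, and for each $\tau>0$ there is $C_\tau<\infty$, with the following property. For every $N$ and all embeddings $X,X'$,*

$$\operatorname{dist}(\omega_{ij},\omega'_{ij})\le C_\tau\,\big|\operatorname{logit}p_{ij}-\operatorname{logit}p'_{ij}\big| \tag{4}$$

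*for all but a fraction $2\Delta(\tau)^c$ of the pairs $(i,j)\in[N]^2$.*

The theorem assumes no continuity, boundedness or sampling model. Its constants are uniform over trainable weights, which can be appended to the embeddings. Node activities cancel from $\Delta(\tau)$, so sparsity and degree heterogeneity do not affect it.

**Corollary 3.3 (Random embeddings).** *Let $g,g'$ be as above, with $g$ separated, and let the $x_i$ be independent draws from any density. For each $\eta>0$ there is $C$ such that the following holds for all large $N$ with probability at least $1-\eta$. Simultaneously for all $X'$, inequality (4) holds with constant $C$ on all but a fraction $\eta$ of pairs.*

Thus any rate achieved for the log-odds transfers to the explanations of typical pairs, even when the fitted architecture differs from the generating one. Both results are proved in Appendix C.

**Identifiability of the archetypes.** An arbitrary rival can always alter a few pairs and can relabel channels from pair to pair. Within ACE, both freedoms disappear.

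**Theorem 3.4 (Global identifiability of ACE).** *Let $K\ge4$ and $N\ge13K^2$. For almost every $U=(u_1,\dots,u_N)$, every $U'\in\mathbb R^{N\times K}$ with the same edge probabilities on $\mathcal P$ satisfies $U=\sigma U'$ for a single permutation $\sigma$. No ACE model with fewer archetypes has these probabilities.*

The memberships may all lie in an arbitrarily small region in the interior of the simplex (proof in Appendix D).

**Recovery from one graph.** Let the $u_i$ be independent draws from a density $\mu$ on $\mathcal X=[-R,R]^K$. Given $U$, let the edges $Y_{ij}$ be independent with odds $\rho\Lambda_{ij}$, where $\rho\le1$ is known and $d=N\rho\ge1$. Expected degrees are of order $d$. Let $\widehat U$ minimise $\sum_{\mathcal P}(Y_{ij}-p'_{ij})^2$ over configurations with nodes in the grid $\mathcal X\cap d^{-1/2}\mathbb Z^K$.

**Theorem 3.5 (Optimal recovery).** *Let $K\ge4$. There are $c,C>0$, depending only on $K,R,\mu$, such that with probability at least $1-Ce^{-cN}$ some permutation $\sigma$ satisfies*

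$$\frac1N\sum_i\|u_i-\sigma\widehat u_i\|^2+\frac1{N^2}\sum_{\mathcal P}\|\omega_{ij}-\sigma\widehat\omega_{ij}\|_1^2\le\frac Cd. \tag{5}$$

*For every estimator, even one that knows $\mu$, each of the two terms, minimised over $\sigma$, has expectation at least $c/d$.*

Consistent recovery is therefore possible exactly when the degree diverges, however slowly (proof in Appendix E).

## 4 RESULTS & DISCUSSION

**The role of the complement.** Anonymous (2026) compares the channel rules $z_{ik}z_{jk}$, $z_{ik}z_{jk}e^{-d_A}$ and $z_{ik}z_{jk}e^{-D_k}$, where $d_A$ is the full Aitchison distance. The last two predict almost equally well. Theorem 3.1 distinguishes them. The first two rules have additive log-ratios, so any uniqueness they enjoy must come from restricting the rivals or the memberships. The complement rule with $K\ge4$ is generically protected against every semialgebraic rival of moderate size.

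**Counterfactuals.** The smallest number of channels whose removal brings a prediction below a threshold depends only on $p_{ij}$ and the sorted entries of $\omega_{ij}$ (Anonymous, 2026, Theorem 3.3). Every $K$-channel rival with the same predictions therefore returns the same number outside the exceptions in (3). For $K=9$, the main setting of that paper's explanation experiments, Theorem 3.4 requires 1,053 nodes. All of its benchmarks are larger.

**Other architectures.** Aspect maps (Cook et al., 2007) have logits $a_{ik}+a_{jk}-\|y_{ik}-y_{jk}\|^2$, and mixtures of softmaxes (Yang et al., 2018) have logits $a_{ik}+\langle h_{ik},w_j\rangle$. Both decoders are separated. Theorem 3.2 covers their normalising constants, which can be stored in the embeddings.

**The restriction on rivals.** Some restriction is unavoidable. A rival that evaluates log-sum-exp exactly can compute $\log\Lambda_{ij}$ and divide it among channels at will. ReLU networks approximate this operation, so the constants of Theorem 3.2 must depend on the rival's architecture.

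## 5 CONCLUSION & LIMITATIONS

For semialgebraic channel models, separation decides whether predictions determine explanations across architectures. When it holds, accurate predictions give accurate explanations on most pairs, and ACE is identifiable and optimally estimable without pure nodes. The constants in Theorems 3.2 and 3.5 come from Ramsey and compactness arguments and may be very large. Theorem 3.2 requires equal channel counts. The estimator of Theorem 3.5 is not computationally efficient, and we do not decide identifiability within ACE for $K=3$. Uniqueness of an explanation does not make it causal.

## A BACKGROUND RESULTS

Write $\operatorname{td}$ for transcendence degree over $\mathbb R$. *Definable* means first-order definable with real parameters in $(\mathbb R,+,\cdot,<,\exp)$. We use five known facts.

**(F1) Ax's theorem** (Ax, 1971, Theorem 3). Let $f_1,\dots,f_p$ be real analytic on an open box and $\mathbb Q$-linearly independent modulo constants. Let $s$ be the generic rank of their Jacobian. Then

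$$\operatorname{td}\mathbb R(f_1,\dots,f_p,e^{f_1},\dots,e^{f_p})\ge p+s.$$

**(F2) Semialgebraic dependence.** Any $n+1$ semialgebraic functions on $\mathbb R^n$ satisfy a nonzero polynomial identity. Indeed, their joint image is a semialgebraic subset of $\mathbb R^{n+1}$ with empty interior.

**(F3) Cell decomposition** (Wilkie, 1996; van den Dries & Miller, 1994; van den Dries, 1998). A definable set splits into finitely many *cells*, on each of which finitely many given definable functions are analytic. A cell is a point or an embedded submanifold analytically diffeomorphic to an open box. The members of a definable family split into boundedly many cells. Definable surjections have definable sections, and dimension obeys the usual projection and fibre formulas. A definable set with empty interior is null.

**(F4) Homogeneous pairs** (Chernikov & Starchenko, 2018, Theorem 3.1, for counting measures). For definable $Z\subseteq\mathbb R^p\times\mathbb R^p$, there are $\beta>0$ and two definable families with the following property. For all nonempty finite $I,J\subset\mathbb R^p$, the families contain sets $A,B$ with $|A\cap I|\ge\beta|I|$ and $|B\cap J|\ge\beta|J|$, such that $A\times B$ is contained in $Z$ or disjoint from it.

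**(F5) Product Ramsey theorem** (Graham et al., 1990). Fix $n$, $s$ and a finite set of colours. If the $n\times n$ submatrices of a sufficiently large square matrix are coloured, then all those inside some $s\times s$ submatrix have the same colour. Submatrices keep the order of rows and columns.

## B PROOF OF THE DICHOTOMY

*Proof of Theorem 3.1(a).* Fix $\mathcal B\subseteq\mathcal P$. The set of $X$ for which some $\vartheta$ makes every pair in $\mathcal B$ discordant is definable. Suppose it is not null. Since there are finitely many choices of $\mathcal B$, it suffices to bound $|\mathcal B|$ by (3).

Put $n=Nq$. By (F3), this set contains an open box $\Omega\subset\mathbb R^n$ on which a choice $\vartheta(X)$ and all logits of both models are analytic. We work in the fraction field of the analytic functions on $\Omega$. Let $V$ be the $\mathbb Q$-span of all these logits modulo constants. For a subspace $T\subseteq V$, define a field and a *deficiency* by

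$$F_T=\mathbb R\big(e^f:[f]\in T\big),\qquad \delta(T)=\dim_{\mathbb Q}T-\operatorname{td}F_T .$$

**The deficiency is at most $M$.** Let $f=(f_1,\dots,f_p)$ represent a basis of $T$, with Jacobian rank $s$. Choose $n-s$ coordinates of $X$ whose differentials are independent modulo the $df_a$. These coordinates are algebraically independent over $\mathbb R(f)$, because the differential of an element algebraic over a field lies in the span of that field's differentials. All coordinates and all $f_a$ are semialgebraic in $(X,\vartheta)$, so (F2) gives

$$\operatorname{td}\mathbb R(f)+(n-s)\le n+M.$$

By (F1), $p+s\le\operatorname{td}\mathbb R(f)+\operatorname{td}F_T\le s+M+\operatorname{td}F_T$. Hence $\delta(T)\le M$.

**An unsplit pair raises the deficiency.** Each $e\in\mathcal B$ gives an identity on $\Omega$,

$$\sum_k\lambda_{e,k}-\sum_\ell\lambda'_{e,\ell}=0. \tag{6}$$

Group its terms by the cosets of their logits modulo $T$. Say that $e$ *splits over $T$* if every group sums to zero identically.

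Suppose $e$ does not split. Let $T^+$ be spanned by $T$ and the differences of the $K+K'$ logits in (6), and put $a=\dim T^+/T$. There are at least two groups, so $1\le a\le K+K'-1$. The differences generate a free abelian subgroup of $T^+/T$ of rank $a$. Let $t_1,\dots,t_a$ represent a basis of it.

After division by one of its terms, (6) is a Laurent polynomial relation in $e^{t_1},\dots,e^{t_a}$ over $F_T$. Distinct groups give distinct monomials, and some group has nonzero sum, so the polynomial is nonzero. The field $F_{T^+}$ is algebraic over $F_T(e^{t_1},\dots,e^{t_a})$. Therefore $\operatorname{td}F_{T^+}\le\operatorname{td}F_T+a-1$, which gives $\delta(T^+)\ge\delta(T)+1$.

Start from $T=0$, where $\delta=0$, and enlarge $T$ in this way whenever some pair fails to split. The process stops within $M$ steps. Every $e\in\mathcal B$ then splits over $T$, and $\dim T\le(K+K'-1)M$.

**Each discordant pair uses a dimension of $T$.** Fix $e=(i,j)\in\mathcal B$. Channels are positive, so every group in (6) contains terms of both models. If no group contained two channels of $g$, the rival would refine the explanation. Hence some function

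$$h_e=(g_k-g_\ell)(x_i,x_j),\qquad k\ne\ell,$$

has its class in $T$. By separation, a mixed derivative of $h_e$, in one coordinate of $x_i$ and one of $x_j$, is not identically zero. The same derivative annihilates constants and every $h_{e'}$ with $e'\neq e$. The classes $[h_e]$ are thus linearly independent, and $|\mathcal B|\le\dim T$. □

*Proof of Theorem 3.1(b).* Suppose $g_k-g_\ell=a(x)+b(y)$ on a product $A\times B$ of nonempty open sets. Take $x_i\in A$ for $i\le N/2$ and $x_j\in B$ for $j>N/2$. On pairs with $i\le N/2<j$, the rival adds $\vartheta_i$ to logit $\ell$ and $\vartheta_j$ to logit $k$. It copies all other logits. For small $t>0$, set

$$\vartheta_i=\log\big(1+te^{a(x_i)}\big),\qquad \vartheta_j=\log\big(1-te^{-b(x_j)}\big).$$

Channel $\ell$ gains $te^{a(x_i)}\lambda_{ij,\ell}$, and channel $k$ loses the equal amount $te^{-b(x_j)}\lambda_{ij,k}$. The prediction is unchanged. The multiset of channel values changes unless $\lambda'_{ij,\ell}=\lambda_{ij,k}$, which excludes at most one value of $t$ per pair. □

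## C STABILITY OF EXPLANATIONS

### C.1 A Lindemann–Weierstrass Theorem for Matrices

Let $P$ be a nonzero real polynomial in the entries of an $n\times n$ matrix. A matrix *obeys $P$* if $P$ vanishes on all its $n\times n$ submatrices. For the determinant, this means rank less than $n$. The property passes to submatrices and to entrywise limits. Below, products and exponentials of matrices are entrywise.

**Theorem C.1 (Independence of matrix exponentials).** *For every $P$ and $L$, the following holds for all sufficiently large $m$. Suppose the real $m\times m$ matrices $A_1,\dots,A_L,H_1,\dots,H_L$ obey $P$, and*

$$\sum_{\ell=1}^L A_\ell\circ e^{H_\ell}=0 .$$

*Then there are a $2\times2$ submatrix and a partition of $[L]$ such that, on this submatrix, the terms of each class sum to zero and $\square(H_k-H_\ell)=0$ whenever $k,\ell$ share a class.*

We first prove a version for functions. We then show that a matrix obeying $P$ contains a large sample of a function.

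**Lemma C.2.** *Let $A,B\subseteq\mathbb R^p$ be cells of positive dimension. Let $a_\ell,h_\ell$, $\ell\in[L]$, be semialgebraic on $\mathbb R^p\times\mathbb R^p$ and analytic on $A\times B$, with $\sum_\ell a_\ell e^{h_\ell}=0$ there. Put $k,\ell$ in the same class when $h_k-h_\ell$ is additive on $A\times B$. Then each class sums to zero on $A\times B$.*

*Proof.* Modulo additive functions, the $h_\ell$ generate a free abelian group. Let $t=(t_1,\dots,t_r)$ be integer combinations of the $h_\ell$ that represent a basis. Write

$$h_\ell=\nu_\ell\cdot t+\alpha_\ell(x)+\beta_\ell(y),\qquad \nu_\ell\in\mathbb Z^r,$$

with $\alpha_\ell,\beta_\ell$ analytic. The classes are the level sets of $\ell\mapsto\nu_\ell$, and the identity becomes

$$\sum_\nu b_\nu e^{\nu\cdot t}=0,\qquad b_\nu=\sum_{\ell:\nu_\ell=\nu}a_\ell e^{\alpha_\ell}e^{\beta_\ell}. \tag{7}$$

Suppose some $b_\nu$ is not identically zero. Then $r\ge1$. Put $s=p+L$. We choose $y_1,\dots,y_s\in B$ so that $b_\nu(\cdot,y_j)\not\equiv0$ for every $j$, and so that the $rs$ functions $t_a(\cdot,y_j)$ are $\mathbb Q$-linearly independent modulo constants.

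To choose $y_j$, consider a nonzero $\xi\in\mathbb Q^r$ and a function $\phi$ in the rational span of the functions already chosen. The set of $y$ for which $\xi\cdot t(\cdot,y)-\phi$ is constant is closed. It has empty interior, since otherwise analyticity would make $\xi\cdot t$ additive. There are countably many such sets, and $\{y:b_\nu(\cdot,y)\equiv0\}$ is also nowhere dense. Baire's theorem provides $y_j$.

Let $F$ be generated over $\mathbb R$ by all $a_\ell(\cdot,y_j)$, $h_\ell(\cdot,y_j)$ and $e^{\alpha_\ell}$. By (F2), $\operatorname{td}F\le p+L=s$. For each $j$, (7) is a nontrivial relation over $F$ among the $r$ functions $e^{t_a(\cdot,y_j)}$. Adjoining all these exponentials gives transcendence degree at most $s+s(r-1)=rs$. By (F1) it is at least $rs+1$, a contradiction. □

**Lemma C.3.** *For every $P$ there is a semialgebraic function $f$ such that, for every $s$, each sufficiently large square matrix obeying $P$ has an $s\times s$ submatrix of the form $(f(x_i,y_j))$.*

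*Proof.* A finite list of functions suffices, since an extra coordinate of $x$ can select among them. We induct on $\deg P$. No large matrix obeys a nonzero constant.

Otherwise, choose a position $(a,b)$ whose variable occurs in $P$. Let $P_1$ be the leading coefficient of $P$ in that variable, so $P_1\ne0$ and $\deg P_1<\deg P$. By (F5), pass to a large submatrix where $P_1$ vanishes on all $n\times n$ submatrices or on none. Induction handles the first case.

In the second case, reserve the first $a-1$ and last $n-a$ rows, and the first $b-1$ and last $n-b$ columns. For an unreserved row $i$, let $x_i$ list its entries in the reserved columns, together with all entries whose row and column are both reserved. For an unreserved column $j$, let $y_j$ list its entries in the reserved rows.

Apply $P$ to the reserved rows and columns together with row $i$ and column $j$. Entry $(i,j)$ is then a root of a nonzero univariate polynomial whose coefficients are fixed polynomials in $(x_i,y_j)$. It is the $r$th smallest real root for some $r\le\deg P$. By (F5) with $n=1$, we may take $r$ constant. The $r$th smallest real root, set to zero where undefined, is a semialgebraic function of $(x,y)$. □

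*Proof of Theorem C.1.* Apply Lemma C.3 to the $2L$ matrices in turn and concatenate the resulting vectors. Append the row and column indices to make the vectors distinct. On a submatrix that is arbitrarily large when $m$ is large,

$$A_\ell(i,j)=a_\ell(x_i,y_j),\qquad H_\ell(i,j)=h_\ell(x_i,y_j),$$

where the semialgebraic functions $a_\ell,h_\ell$ depend only on $P$ and $L$.

Split the definable set $\{\sum_\ell a_\ell e^{h_\ell}=0\}$ into cells on which these functions are analytic. By (F5), we may assume that all $(x_i,y_j)$ lie in one cell $Z$. Fact (F4) gives sets $A,B$ from fixed families, containing fixed fractions of the $x_i$ and the $y_j$. Their product meets $Z$, so it lies in $Z$.

By (F3), $A$ and $B$ are unions of boundedly many cells. For large $m$, we can therefore shrink them to cells containing two of the $x_i$ and two of the $y_j$. Lemma C.2 applies on their product and gives the conclusion on these four entries. □

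### C.2 Proof of the Stability Result

*Proof of Theorem 3.2.* Concatenate the embeddings, so that $g$ and $g'$ are defined on a common space $\mathbb R^q\times\mathbb R^q$. Subtract $g_1$ from all $2K$ logits. At each point, reorder the logits of $g'$ to minimise $\|g'-g\|$, breaking ties in a fixed order. These operations are semialgebraic, and they affect neither (4) nor $\Delta(\tau)$. Put

$$\varepsilon=g'-g,\qquad v=\varepsilon/\|\varepsilon\|,$$

with $v=0$ where $\varepsilon=0$.

For $n=2q+1$, an $n\times n$ sample of a semialgebraic function depends on $2qn<n^2$ real numbers. By (F2), all samples of that function obey a fixed polynomial. Taking a product, we obtain one $P$ obeyed by all samples of $g_k$, $g'_k$, $v_k$ and the constants $\pm1$.

Let $m_0\ge2$ be large enough for Theorem C.1 with this $P$ and every $L\le2K$. Choose $m$ so that every colouring of $m\times m$ entries with $2^{K+1}$ colours has a monochromatic $m_0\times m_0$ submatrix. The number $m$ does not depend on $\tau$.

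**Claim.** For each $\tau$ there is $C_\tau$ such that every $m\times m$ sample violating (4) at all entries contains a $\tau$-degenerate quadruple with distinct row positions and distinct column positions.

Suppose not. Then for each integer $s$ there is a sample with no such quadruple, in which every entry satisfies

$$s\,|\log(\Lambda'/\Lambda)|<\operatorname{dist}(\omega,\omega')\le2. \tag{8}$$

Since $g_1=0$ and all $\omega_k\ge\tau$, the sampled values of $g$ are bounded. By (8), $\Lambda'/\Lambda\to1$, so those of $g'$ are bounded above. Along a subsequence, the samples of $g_k$ and $v_k$ converge to real matrices $G_k$ and $V_k$. Those of $g'_k$ converge to $G'_k$, with entries in $[-\infty,\infty)$. On every $2\times2$ submatrix,

$$|\square(G_k-G_\ell)|\ge\tau\qquad(k\neq\ell). \tag{9}$$

Colour each entry by the set $S$ of indices $\ell$ with $G'_\ell$ finite, and by whether $\varepsilon\to0$. Restrict to a monochromatic $m_0\times m_0$ submatrix. All finite limit matrices obey $P$ there.

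*Case 1: $\varepsilon\not\to0$.* Apply Theorem C.1 to

$$\sum_k e^{G_k}-\sum_{\ell\in S}e^{G'_\ell}=0.$$

By (9), the $G_k$ lie in $K$ different classes. Each of these classes needs a negative term, and $|S|\le K$. So each consists of one $G_k$ and one $G'_\ell$, which are equal on the resulting submatrix. There $G'$ is a permutation of $G$. Since $g'$ was optimally ordered, $\varepsilon\to0$, a contradiction.

*Case 2: $\varepsilon\to0$.* By (8), $\varepsilon\neq0$, so $\sum_kV_k^2=1$ at every entry. Softmax and log-sum-exp satisfy

$$\operatorname{dist}(\omega,\omega')\le2\|\varepsilon\|,\qquad \log(\Lambda'/\Lambda)=\sum_k\omega_k\varepsilon_k+O(\|\varepsilon\|^2).$$

Dividing (8) by $s\|\varepsilon\|$ and taking limits gives $\sum_kV_k\circ e^{G_k}=0$. By (9), the classes in Theorem C.1 are singletons. Hence all $V_k$ vanish at some common entry, a contradiction. This proves the claim.

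Now let $\eta$ be the fraction of pairs violating (4). Draw $m$ rows and $m$ columns independently and uniformly from $[N]$. Two applications of Jensen's inequality show that all $m^2$ entries violate (4) with probability at least $\eta^{m^2}$. By the claim and a union bound, this probability is at most $m^4\Delta(\tau)$. Since $m^{4/m^2}\le2$, the theorem holds with $c=1/m^2$. □

*Proof of Corollary 3.3.* If $\square(g_k-g_\ell)$ vanished on an open set, fixing $\tilde x,\tilde y$ would show that $g_k-g_\ell$ is additive on an open product. Its zero set is therefore null. Consequently, the probability $\Delta_0(\tau)$ that four independent draws are $\tau$-degenerate tends to zero with $\tau$. Accounting for repeated indices gives $\mathbb E\Delta(\tau)\le\Delta_0(\tau)+6/N$. For small $\tau$ and large $N$, Markov's inequality gives $2\Delta(\tau)^c\le\eta$ with probability at least $1-\eta$. □

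## D IDENTIFIABILITY OF THE ARCHETYPES

Here $g$ is the decoder (2), and $\Lambda(u,v)=\sum_ke^{g_k(u,v)}$. Call $b\in\mathbb R^K$ *regular* if $\Pi_kb\ne0$ for all $k$. For $K\ge4$, the other vectors form finitely many subspaces of codimension $K-2\ge2$. The functions below are therefore analytic on connected dense open sets. Each either vanishes identically there or has a zero set with empty interior.

**Lemma D.1.** *ACE is separated for $K\ge4$, and is not separated for $K=3$.*

*Proof.* For $K=3$, each $\Pi_k$ has rank one, so the logits are piecewise linear and hence locally additive. For $K\ge4$, evaluate the contrast at $x=y=0$ and $\tilde x=\tilde y=e_k$. Then $\square g_\ell=2\|\Pi_\ell e_k\|$, which is zero for $\ell=k$ and positive otherwise. The continuous function $\square(g_k-g_\ell)$ is not identically zero, so it vanishes on no open set. □

**Lemma D.2 (Landmarks).** *Let $K\ge4$. Almost every $(v_1,\dots,v_{2K+1})$ has the following properties.*

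*(a) For all $w\ne w'$, some $a$ has $\Lambda(w,v_a)\ne\Lambda(w',v_a)$.*

*(b) If $\xi\ne0$ and all $w-v_a$ are regular, then some $\partial_\xi\Lambda(w,v_a)\ne0$, where the derivative acts on $w$.*

*Proof.* For $w\neq w'$,

$$\Lambda(w,w)+\Lambda(w',w')-2\Lambda(w,w')\ge\sum_k\big(e^{w_k}-e^{w'_k}\big)^2>0.$$

Thus $\Lambda(w,\cdot)-\Lambda(w',\cdot)$ is not identically zero, and its zero set has dimension at most $K-1$. The definable set of $(w,w',v_1,\dots,v_{2K+1})$ violating (a) has dimension at most

$$2K+(2K+1)(K-1)<(2K+1)K.$$

Its projection to the landmarks is null.

The same count proves (b), once we know that $\partial_\xi\Lambda(w,\cdot)\not\equiv0$ for $\xi\neq0$. Suppose it vanishes identically. Evaluate it at $v=w-tb$, with $b$ regular, and let $t\to0$ from each side. Adding and subtracting the limits gives

$$\sum_ke^{2w_k}\xi_k=0,\qquad \sum_ke^{2w_k}\frac{\langle\Pi_kb,\Pi_k\xi\rangle}{\|\Pi_kb\|}=0.$$

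Letting $b\to\xi$ in the second identity gives $\Pi_k\xi=0$ for all $k$. Hence $\xi$ is a multiple of $\mathbf 1$, and the first identity gives $\xi=0$. □

*Proof of Theorem 3.4.* Discard a null set so that three conditions hold. The entries of $U$ are algebraically independent over $\mathbb Q$. Every $2K+1$ nodes satisfy Lemma D.2. The bound (3) holds against ACE rivals with at most $K$ archetypes.

Such a rival has at most $(2K-1)KN<\binom N2$ discordant pairs. A rival with fewer archetypes and the same probabilities would make every pair discordant, which proves the last assertion.

Now let $U'$ have $K$ archetypes and the same probabilities. For each nondiscordant pair, choose $\pi=\pi_{ij}$ with $g(u_i,u_j)=g(\pi u'_i,\pi u'_j)$. Call the pair *exact* if $u_i+u_j=\pi u'_i+\pi u'_j$, and *shifted* otherwise.

**Few pairs are shifted.** Put $n=NK$, and suppose there is a set $\mathcal E$ of $5n$ shifted pairs. For $e=(i,j)\in\mathcal E$, choose a coordinate $k$ where exactness fails. Put $D_e=\|\Pi_k(u_i-u_j)\|$, and define polynomials in $W\in\mathbb C^{N\times K}$ by

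$$s_e(W)=(u_i+u_j-\pi w_i-\pi w_j)_k,$$

$$f_e(W)=(\pi w_i-\pi w_j)^\top\Pi_k(\pi w_i-\pi w_j)-\big(D_e-s_e(W)\big)^2 .$$

Equality of the $k$th logits gives $f_e(U')=0$, while $s_e(U')\neq0$.

Each $D_e^2$ is a rational positive semidefinite quadratic form in $U$ of rank at least two, so it is irreducible over $\mathbb Q$. Different pairs give nonproportional forms. No nonempty product of them is a square in $\mathbb Q(U)$. By Kummer theory, for each $S\subseteq\mathcal E$ there is an automorphism of $\mathbb Q(U,(D_e))$ that fixes $U$ and negates exactly the $D_e$ with $e\in S$.

Extend it to an embedding $\phi_S$ of $\mathbb Q(U,(D_e),U')$ into $\mathbb C$, and put $W_S=\phi_S(U')$. Applying $\phi_S$ to the equation $f_e(U')=0$ gives

$$f_e(W_S)=0\quad(e\notin S),\qquad f_e(W_S)=4D_e\,\phi_S\big(s_e(U')\big)\neq0\quad(e\in S).$$

Thus $\prod_{e\in T}f_e$ is nonzero at $W_S$ exactly when $T\subseteq S$. By triangularity, these $2^{5n}$ products are linearly independent. They have degree at most $10n$ in $n$ variables, so

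$$32^n\le\binom{11n}{n}\le(11\,\mathrm e)^n<30^n,$$

a contradiction. At most $(2K-1)KN+5KN\le3K^2N$ pairs are therefore not exact.

**Exact triangles are identified.** Let $c_i,c'_i$ be the centred versions of $u_i,u'_i$. The $NK$ numbers $c_{ik}$ are distinct. For $b=c_i-c_j$, the complement distances satisfy (Anonymous, 2026, equations 12 and 14)

$$D_k^2=\|b\|^2-\tfrac K{K-1}b_k^2,\qquad \sum_kD_k^2=\tfrac{K(K-2)}{K-1}\|b\|^2,$$

so they determine every $|b_k|$. On an exact pair, the two models have the same sums and the same complement distances after relabelling. Hence

$$\{c_{ik},c_{jk}\}=\{(\pi_{ij}c'_i)_k,(\pi_{ij}c'_j)_k\}\qquad\text{for all }k. \tag{10}$$

Let $i,j,h$ be a triangle of exact pairs. By (10), each entry of $c'_i$ occurs in $c_i$ or $c_j$, and also in $c_i$ or $c_h$. By distinctness it occurs in $c_i$. Then (10) gives $\pi_{ij}c'_i=c_i$, and the same holds at every node and incident pair of the triangle. Distinctness forces the three permutations to coincide. The means of $u$ and $u'$ have equal sums on each of the three pairs, so they agree at each node. Thus $u=\pi u'$ on the triangle.

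**Propagation.** Let $E$ be the set of exact pairs. By Cauchy–Schwarz, some $(i,j)\in E$ has

$$\deg i+\deg j\ge4|E|/N\ge2N-2-12K^2 .$$

Its endpoints have at least $N-2-12K^2\ge2K+1$ common neighbours in $E$. With $\sigma=\pi_{ij}$, all these neighbours satisfy $u=\sigma u'$. Using $2K+1$ of them in Lemma D.2(a) gives $u=\sigma u'$ at every other node. □

## E RECOVERY FROM ONE GRAPH

Constants in this section depend only on $K,R,\mu$.

**Lemma E.1.** *With probability at least $1-Ce^{-cN}$, every $U'\in\mathcal X^N$ satisfies*

$$\min_\sigma\|U-\sigma U'\|^2\le\frac CN\sum_{\mathcal P}(\Lambda_{ij}-\Lambda'_{ij})^2. \tag{11}$$

*Proof.* Put $n=13K^2$ and $F(V)=(\Lambda(v_a,v_b))_{a<b\le n}$. The differential of $F$ is injective almost everywhere. Otherwise analyticity and the constant rank theorem would give fibres of positive dimension on an open set, contrary to Theorem 3.4.

Choose $V^0\in(\operatorname{supp}\mu)^n$ outside the relevant null sets. Then Theorem 3.4 holds at $V^0$, the differential is injective there, all differences of its nodes are regular, and every $2K+1$ of its nodes satisfy Lemma D.2. We claim that for $V$ near $V^0$, all $V'\in\mathcal X^n$ and all $w,w'\in\mathcal X$,

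$$\min_\sigma\|V-\sigma V'\|\le C\|F(V)-F(V')\|, \tag{12}$$

$$\|w-w'\|\le C\max_a|\Lambda(w,v_a)-\Lambda(w',v_a)|. \tag{13}$$

If (12) failed, there would be violations with $C\to\infty$, $V\to V^0$ and $V'$ convergent. Theorem 3.4 gives $V'\to V^0$ after relabelling. This contradicts injectivity of the differential.

For (13), the same argument and Lemma D.2(a) show that $w,w'$ have a common limit $w^0$. For each $k$, at most one $a$ has $\Pi_k(w^0-v^0_a)=0$. So at least $n-K\ge2K+1$ of the differences $w^0-v^0_a$ are regular. A limit of $(w-w')/\|w-w'\|$ then contradicts Lemma D.2(b).

Take small disjoint balls around the $v^0_a$. Each has positive mass, so with the stated probability each contains at least $cN$ nodes. Choose one node $i_a$ in each ball, and apply (12) to these nodes to obtain $\sigma$. For every other node $j$, apply (13) to $u_j$ and $\sigma u'_j$, and use that $\Lambda$ is Lipschitz on $\mathcal X^2$. With $r_{ij}=(\Lambda_{ij}-\Lambda'_{ij})^2$ and $r_{ii}=0$, this gives

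$$\min_\sigma\|U-\sigma U'\|^2\le C\sum_a\sum_jr_{ji_a}+CN\sum_{a<b}r_{i_ai_b}.$$

Averaging over all choices of the $i_a$ gives (11). □

*Proof of Theorem 3.5.* **Upper bound.** Condition on $U$ satisfying (11). On $\mathcal X$ we have $p_{ij}\asymp\rho$ and $|p_{ij}-p'_{ij}|\asymp\rho|\Lambda_{ij}-\Lambda'_{ij}|$. Rounding $U$ to the grid gives probabilities $p^0$ with $\|p^0-p\|^2\le C\rho N$.

Say that a grid configuration has *level* $t$ if $\|p'-p\|^2=t\rho N$. For $t$ above a large constant, it can fit $Y$ as well as $p^0$ only if

$$\langle Y-p,\;p'-p^0\rangle\ge t\rho N/4.$$

The left side has variance at most $Ct\rho^2N$, and its independent centred terms are bounded by $C\rho$. Bernstein's inequality bounds the probability of this event by $e^{-ctN}$.

By (11), configurations of level at most $2t$ lie within distance $\sqrt{CtN/d}$ of one of the $K!$ relabellings of $U$. A volume bound shows that for $t\ge1$ there are at most $K!\,(Ct)^{NK/2}$ of them. Sum over dyadic ranges of $t$. With probability at least $1-e^{-N}$, the level of $\widehat U$ is bounded by a constant. Then (11) bounds the first term of (5). The second follows because $\omega$ is Lipschitz.

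**Lower bound.** Fix nodes $i\ne j$. Let $U^h$ be $U$ with $u_i$ replaced by $u_i+he_1$, where $h=c_0/\sqrt d$ and $c_0$ is small. Let $T(U)$ be either $u_i$ or $\omega_{ij}$, and measure distances modulo permutation.

The entries of $T(U)$ are almost surely distinct, by separation in the case of $\omega_{ij}$. The shift raises $u_{i1}$ by $h$. It raises $\operatorname{logit}\omega_{ij,1}$ by at least $\big(1-\sqrt{(K-2)/(K-1)}\big)h$ (Anonymous, 2026, Theorem 3.2), and allocations are bounded away from $0$ and $1$. It moves $T$ by $O(h)$. Hence, for small $c_0$, with probability at least $3/4$ the identity is an optimal matching and $T(U)$, $T(U^h)$ are at distance at least $2c_1h$, for a constant $c_1>0$.

Let $Y$ be generated from $U$. The laws of $(U,Y)$ and $(U^h,Y)$ are within $1/4$ in total variation when $c_0$ is small. Indeed, translation is continuous in $L^1$, and the conditional laws of the graph have Kullback–Leibler divergence at most $CN\rho h^2=Cc_0^2$.

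For an estimator $\widehat T(Y)$, let $E_0$ and $E_h$ be the events that its distance to $T(U)$ and to $T(U^h)$, respectively, is less than $c_1h$. The two preceding paragraphs give

$$\mathbb P(E_0)+\mathbb P(E_h)\le\tfrac54,\qquad \mathbb P(E_h)\ge\mathbb P(E_0)-\tfrac14 .$$

Thus $\mathbb P(E_0)\le3/4$, and the expected squared error is at least $c_1^2c_0^2/(4d)$. Averaging over nodes or pairs completes the proof. □
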